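# A Short Proof of Tree Consistency for Heterogeneous Causal Dose–Response Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees grown from estimated dose–response curves describe, through a few rules, how the response to a continuous treatment varies across a population. Bargagli-Stoffi et al. (2026) proved that such a tree stops and splits correctly, has vanishing split regret, and recovers the population greedy tree on a fixed grid. We give a shorter proof under their hypotheses and with their rate. First, one identity for ratios controls all three splitting criteria under both weightings, so no convergence result for the weights is needed. Second, we treat stopping as an additional candidate with known gain, after which every conclusion follows from one inequality. That inequality also yields their theorem on modifier selection.

**Key words:** continuous treatments; greedy trees; ratio estimators; subgroup discovery.

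## 1. Introduction

A subgroup found by an algorithm is informative only if it reflects the population from which the data were drawn. For tree-based analyses of treatment effects (Athey and Imbens, 2016), a basic requirement is therefore that the fitted rules approach those that unlimited data would produce.

Guarantees of this kind exist in several settings. In prediction, Banerjee and McKeague (2007) study estimated split points, while Domingos and Hulten (2000) and Manapragada et al. (2018) compare streaming trees with their infinite-sample counterparts. In causal inference, Huang et al. (2025) prove subgroup recovery for a binary treatment.

For continuous treatments, Bargagli-Stoffi et al. (2026), hereafter *the original paper*, combine recursive partitioning with a subgroup version of the pseudo-outcome of Kennedy et al. (2017). Their main result is a tree consistency theorem. Its proof, the only one we know, passes through an oracle smoother, a convergence lemma for normalized weights, bounds for the individual objectives, and separate analyses of stopping and split selection.

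### 1.1. Contributions

We prove the full theorem from its hypotheses, without using any lemma or proposition of the original paper. There are two main simplifications.

First, we remove the analysis of the weights and the distinction between objectives. Each gain is determined by a weighted average of a polynomial. Subtracting the population average inside the integral leaves an error that one Lipschitz bound controls (Section B.1). This is the centering used for ratio estimators in survey sampling (Cochran, 1977).

Second, we remove the distinction between stopping and choosing a split. We give stopping a gain equal to the stopping threshold, adapting the null attribute of Domingos and Hulten (2000). Every wrong decision then loses at least that threshold, so one event excludes them all (Section B.2).

We retain the standard product bound for the doubly robust bias (Kennedy et al., 2017; Bonvini and Kennedy, 2022) and the usual comparison of maximizers (van der Vaart, 1998, Section 5.2). Both appear in the original proof, and both are derived below. Section C compares the two arguments.

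## 2. Methods

The estimator, algorithm, and results in this section are those of the original paper.

### 2.1. Problem Formulation

The discovery sample consists of $n$ i.i.d. copies of an outcome $Y$, a real treatment $Z$, and covariates $X$. A subvector $V\in\mathbb R^q$ of $X$ holds the candidate modifiers. Curves are compared on a compact interval $\mathcal Z$ of length $|\mathcal Z|>0$.

Write $\mu(z,x)=\mathbb E[Y\mid Z=z,X=x]$, and let $\pi(z\mid x)$ be the conditional treatment density. For a node $\mathcal L\subseteq\mathbb R^q$, let $P_{\mathcal L}$ denote averaging over $X$ given $V\in\mathcal L$, and let $\hat P_{\mathcal L}$ be the corresponding sample average. The curve and the treatment density of the node are
$$
\theta_{\mathcal L}(z)=P_{\mathcal L}\,\mu(z,\cdot),\qquad f_{\mathcal L}(z)=P_{\mathcal L}\,\pi(z\mid\cdot).
$$
Consistency, unconfoundedness, and overlap give the usual interpretation $\theta_{\mathcal L}(z)=\mathbb E[Y(z)\mid V\in\mathcal L]$. They play no other part in the proof.

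### 2.2. Pseudo-Outcomes for Subgroup Curves

Let $\hat\mu$, $\hat\pi$, and $\hat\varpi_{\mathcal L}$ be cross-fitted estimates of $\mu$, $\pi$, and $f_{\mathcal L}$. We suppress the fold index: quantities attached to unit $i$ use the fits trained outside its fold. For $V_i\in\mathcal L$, set
$$
\hat\varphi_i=\frac{\hat\varpi_{\mathcal L}(Z_i)}{\hat\pi(Z_i\mid X_i)}\{Y_i-\hat\mu(Z_i,X_i)\}+\hat P_{\mathcal L}\,\hat\mu(Z_i,\cdot). \tag{2.1}
$$
The curve estimate is the local-linear fit $\hat\theta_{\mathcal L}(z)=\sum_i\ell_i\hat\varphi_i$, with sums taken over the node. For a kernel $K$ and bandwidth $h$, its weights are
$$
\ell_i=K_i\,(1,0)S^{-1}g_i,\qquad S=\sum_iK_ig_ig_i^\top,
$$
where $K_i=K((Z_i-z)/h)$ and $g_i=(1,(Z_i-z)/h)^\top$. Since $\sum_i\ell_ig_i^\top=(1,0)S^{-1}S$,
$$
\sum_i\ell_i=1,\qquad \sum_i\ell_i(Z_i-z)=0. \tag{2.2}
$$

### 2.3. Objective Functions and Weighting

A split $s$ cuts $\mathcal L$ at a threshold on one coordinate, producing children $L$ and $R$. Let $p=\mathbb P(V\in L\mid V\in\mathcal L)$. Each of the three objectives has the form
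$$
\mathcal G(s)=\left|\int_{\mathcal Z}Q\big(\theta_L(z),\theta_R(z),\theta_{\mathcal L}(z),p\big)\,w_s(z)\,dz\right|
$$
for a polynomial $Q$:

| Objective | $Q$ |
|---|---|
| Functional ANOVA | $p(\theta_L-\theta_{\mathcal L})^2+(1-p)(\theta_R-\theta_{\mathcal L})^2$ |
| Integrated $L^2$ distance | $(\theta_L-\theta_R)^2$ |
| Area under the curve (AUC) | $\theta_L-\theta_R$ |

Uniform weighting takes $w_s=1$. Density weighting takes $w_s=f_Lf_R/\int_{\mathcal Z}f_Lf_R$. The estimate $\hat{\mathcal G}(s)$ substitutes the three separately fitted curves, the sample proportion $\hat p$, and kernel density estimates $\hat f_L,\hat f_R$.

### 2.4. Algorithm

A candidate split is *eligible* if both children contain at least $n_{\min}$ units and meet the training-fold count requirements. Nodes at the fixed maximum depth $d_{\max}$ have no candidates. The eligible nodes are those reachable from the root by eligible splits, and $\mathcal S_n$ is the finite set of all their eligible splits.

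At each node it visits, the algorithm finds an eligible maximizer $\hat s$ of $\hat{\mathcal G}$. It makes that split if $\hat{\mathcal G}(\hat s)>\lambda_n$. It stops otherwise, or if no split is eligible. The output is a tree $\hat\psi$.

The *population greedy tree* $\psi^*$ follows the same rule with gain $\mathcal G$, threshold zero, and the population admissible splits of Condition A4.

### 2.5. Theoretical Properties

*Regularity conditions.* Conditions A1–A4 in Section A collect the parts of the original hypotheses that we use. With the nuisance rates $a_{\mu,n},a_{\pi,n},a_{\varpi,n}$ specified there, put
$$
a_n=\sqrt{\frac{\log n}{n_{\min}h}},\qquad t_n=\sqrt{\frac{\log n}{n_{\min}}},\qquad b_n=a_{\mu,n}(a_{\pi,n}+a_{\varpi,n}).
$$
Let $d_{w,n}=\sqrt{\log n/(n_{\min}h_w)}+h_w^2$ for density weighting with bandwidth $h_w$, and $d_{w,n}=0$ for uniform weighting. The rate in the original paper is
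$$
\varepsilon_n=a_n+h^2+t_n+b_n+d_{w,n}.
$$

**Condition 1 (Stopping threshold).** The thresholds $\lambda_n>0$ satisfy $\lambda_n\to0$ and $\varepsilon_n=o(\lambda_n)$. For some $\gamma>0$, every internal node of $\psi^*$ has maximal gain at least $\gamma$.

**Proposition 1 (Uniform objective convergence).** *Under Conditions A1–A3, for each objective and either weighting,*
$$
\Delta_n:=\sup_{s\in\mathcal S_n}|\hat{\mathcal G}(s)-\mathcal G(s)|=O_p(\varepsilon_n).
$$

**Condition 2 (Margin).** The candidate grid is finite, and neither it nor the population admissible sets depend on $n$. For some $\delta>0$, the best split at each internal node of $\psi^*$ exceeds every other split there in gain by at least $\delta$.

**Theorem 1 (Tree consistency).** *Assume Conditions A1–A4 and Condition 1.*

*(a) With probability tending to one, at every visited node that has an eligible split, the algorithm stops if the maximal population gain is zero and splits if it is at least $\gamma$.*

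*(b) If $s^*$ and $\hat s$ maximize $\mathcal G$ and $\hat{\mathcal G}$ over the same set of eligible splits at a node, then*
$$
0\le\mathcal G(s^*)-\mathcal G(\hat s)\le2\Delta_n=O_p(\varepsilon_n).
$$

*(c) If Condition 2 also holds, then $\mathbb P(\hat\psi=\psi^*)\to1$.*

*(d) Fix a node whose eligible splits, viewed as coordinate–threshold pairs, lie in a fixed set $\mathcal C\subset\mathbb R^2$. Suppose that $\mathcal G$ is continuous at $s^\circ\in\mathcal C$, and that its supremum on $\mathcal C$ outside any neighborhood of $s^\circ$ is less than $\mathcal G(s^\circ)$. If the distance from $s^\circ$ to the eligible splits tends to zero in probability, then $\hat s\to s^\circ$ in probability.*

Parts (a), (b), and (d) allow data-dependent and increasingly dense grids. Part (d) makes precise the threshold convergence that the original statement describes in words. Its assumption on $\mathcal G$ holds whenever $\mathcal C$ is compact and $\mathcal G$ is continuous with unique maximizer $s^\circ$.

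For variable selection, let $\mathcal M^*$ be the designated relevant coordinates, and let $\mathcal M(\psi)$ be the coordinates on which a tree $\psi$ splits.

**Theorem 2 (Modifier set consistency).** *Under Conditions A1–A5 and Condition 1, $\mathbb P\{\mathcal M(\hat\psi)\subseteq\mathcal M^*\}\to1$. If also Condition 2 holds and $\psi^*$ uses every coordinate in $\mathcal M^*$, then $\mathbb P\{\mathcal M(\hat\psi)=\mathcal M^*\}\to1$.*

## 3. Discussion

Once the candidate sets have stabilized, correct stopping, exact recovery, and modifier selection all follow from the comparison $2\Delta_n<\lambda_n$. The choice of objective has little bearing on the bound for $\Delta_n$, which uses only that $Q$ is Lipschitz on bounded sets.

The theorem remains conditional on the high-level smoothing bounds in Condition A3. These are explicit hypotheses of the original theorem, and neither proof derives them from primitive entropy and moment assumptions.

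---

# Supplementary Materials

## A. Regularity Conditions

Brackets give the conditions of the original paper from which each requirement is taken. We add no assumption. All $O_p$ bounds are simultaneous over folds, eligible nodes and splits, allowed bandwidths, and the indicated doses.

**Condition A1 (Boundedness)** [3, 4, 6, 7, 9(iv)]. There are an open interval $J\supset\mathcal Z$ and constants $0<c\le1\le C$ for which the following hold with probability tending to one. Every eligible node has probability at least $n_{\min}/(2n)$. For every fold, eligible node, and $t\in J$, and almost every $x$:

- $f_{\mathcal L}(t)$, $\hat\varpi_{\mathcal L}(t)$, and $\hat\pi(t\mid x)$ lie in $[c,C]$;
- $|\mu(t,x)|$, $|\partial_t\mu(t,x)|$, $|\hat\mu(t,x)|$, and $\mathbb E[\,|Y|\mid Z=t,X=x]$ are at most $C$.

**Condition A2 (Estimation rates)** [4, 5, 9(iv)]. Let $\|\cdot\|$ be the $L^2(P_{\mathcal L})$ norm at a given dose, and put $e(t)=(\hat P_{\mathcal L}-P_{\mathcal L})\hat\mu(t,\cdot)$. For doses in $J$,
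$$
\|\hat\mu-\mu\|=O_p(a_{\mu,n}),\quad \|\hat\pi-\pi\|=O_p(a_{\pi,n}),\quad |\hat\varpi_{\mathcal L}-f_{\mathcal L}|=O_p(a_{\varpi,n}),\quad |e|=O_p(t_n).
$$
Also $|\hat p-p|=O_p(t_n)$. Under density weighting, $|\hat f_L-f_L|$ and $|\hat f_R-f_R|$ are $O_p(d_{w,n})$ on $\mathcal Z$. Each term of $\varepsilon_n$ tends to zero.

**Condition A3 (Local-linear bounds)** [9(i)–(iii)]. Let $\varphi_i$ be (2.1) with every estimate replaced by its population value. Write $e_i=e(Z_i)$ and
$$
\begin{aligned}
T_i&=\theta_{\mathcal L}(Z_i)-\theta_{\mathcal L}(z)-\theta_{\mathcal L}'(z)(Z_i-z),\\
\eta_i&=\varphi_i-\theta_{\mathcal L}(Z_i),\\
R_i&=(\hat\varphi_i-e_i)-\varphi_i.
\end{aligned}
$$
Here $\hat\varphi_i-e_i$ is (2.1) with $P_{\mathcal L}$ in place of $\hat P_{\mathcal L}$. Let $B(t)$ be the mean of $R_i$ for a fresh unit, given $Z_i=t$, $V_i\in\mathcal L$, and the training data. As in the original paper, we use the version given by Bayes' rule. Put $B_i=B(Z_i)$. For $z\in\mathcal Z$:

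1. With probability tending to one, all the matrices $S$ are invertible. Moreover, $\sum_i|\ell_i|=O_p(1)$ and $\sum_i\ell_iT_i=O_p(h^2)$.
2. Both $\sum_i\ell_i\eta_i$ and $\sum_i\ell_i(R_i-B_i)$ are $O_p(a_n)$.
3. $\sum_{i:Z_i\notin J}|\ell_i|(|B_i|+|e_i|)=O_p(h^2+t_n+b_n)$. For a compactly supported kernel, this sum is zero once $h$ is small.

**Condition A4 (Stable admissibility)** [10]. There are population sets of admissible splits that, with probability tending to one, equal the eligible sets at all candidate nodes.

The last condition is used only in Theorem 2.

**Condition A5 (Modifier separation)** [11]. There is $\delta_{\mathcal M}>0$ with the following property. Take any node of probability at least $n_{\min}/(2n)$ reached by fewer than $d_{\max}$ admissible splits on $\mathcal M^*$. If its maximal gain is positive, some admissible split on $\mathcal M^*$ exceeds every admissible split outside $\mathcal M^*$ in gain by at least $\delta_{\mathcal M}$.

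## B. Proofs

Each proof takes place on the events of probability tending to one in the conditions it assumes.

### B.1. Proof of Proposition 1

**Step 1: Bias.** Fix a fold, a node, and $t\in J$, and drop the arguments $(t,x)$. Given $Z=t$ and $V\in\mathcal L$, the covariates have density $\pi/f_{\mathcal L}$ relative to $P_{\mathcal L}$. For a fresh unit, the conditional means of $\hat\varphi_i-e_i$ and $\varphi_i$ are therefore
$$
P_{\mathcal L}\Big[\frac{\pi\hat\varpi_{\mathcal L}}{f_{\mathcal L}\hat\pi}(\mu-\hat\mu)+\hat\mu\Big]\qquad\text{and}\qquad P_{\mathcal L}\,\mu.
$$
Their difference is
$$
B(t)=P_{\mathcal L}\Big[(\mu-\hat\mu)\,\frac{\hat\varpi_{\mathcal L}(\pi-\hat\pi)+\hat\pi(\hat\varpi_{\mathcal L}-f_{\mathcal L})}{f_{\mathcal L}\hat\pi}\Big].
$$
By Cauchy–Schwarz and Conditions A1–A2, uniformly over folds, nodes, and $t\in J$,
$$
|B(t)|\le Cc^{-2}\,\|\hat\mu-\mu\|\,\big(\|\hat\pi-\pi\|+|\hat\varpi_{\mathcal L}-f_{\mathcal L}|\big)=O_p(b_n). \tag{B.1}
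$$

**Step 2: Curves.** Subtracting the tangent line $\theta_{\mathcal L}(z)+\theta'_{\mathcal L}(z)(Z_i-z)$ from $\hat\varphi_i$ leaves $T_i+\eta_i+R_i+e_i$. By (2.2),
$$
\hat\theta_{\mathcal L}(z)-\theta_{\mathcal L}(z)=\sum_i\ell_i(T_i+\eta_i+R_i-B_i)+\sum_i\ell_i(B_i+e_i). \tag{B.2}
$$
The first sum is $O_p(h^2+a_n)$ by Condition A3(1)–(2). In the second, the terms with $Z_i\in J$ contribute $O_p(b_n+t_n)$, by (B.1), Condition A2, and $\sum_i|\ell_i|=O_p(1)$. Condition A3(3) bounds the remaining terms. Thus (B.2) is $O_p(\varepsilon_n)$ uniformly over eligible nodes and $z\in\mathcal Z$.

**Step 3: Gains.** Under uniform weighting, replace $f_L,f_R,\hat f_L,\hat f_R$ by $1$ in this step and put $\kappa=|\mathcal Z|$. Under density weighting, put $\kappa=1$. For a split $s$, define
$$
u=(\theta_L,\theta_R,\theta_{\mathcal L},p,f_L,f_R),\qquad m=\frac{\int_{\mathcal Z}Q(\theta_L,\theta_R,\theta_{\mathcal L},p)\,f_Lf_R}{\int_{\mathcal Z}f_Lf_R},
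$$
and let $\hat u,\hat m$ be their estimated versions. Then $\mathcal G(s)=\kappa|m|$ and $\hat{\mathcal G}(s)=\kappa|\hat m|$. By Step 2 and Condition A2,
$$
D_n:=\sup_{s\in\mathcal S_n}\sup_{z\in\mathcal Z}\max_{j\le6}|\hat u_j(z)-u_j(z)|=O_p(\varepsilon_n)=o_p(1).
$$
Consider the polynomial $F(u,m)=\{Q(u_1,u_2,u_3,u_4)-m\}u_5u_6$. The definition of $m$ says that $\int_{\mathcal Z}F(u,m)=0$. Hence
$$
(\hat m-m)\int_{\mathcal Z}\hat f_L\hat f_R=\int_{\mathcal Z}F(\hat u,m)=\int_{\mathcal Z}\{F(\hat u,m)-F(u,m)\}. \tag{B.3}
$$
With probability tending to one, $D_n\le c/2$. Condition A1 then gives $\hat f_L\hat f_R\ge c^2/4$. It also places all values of $(u,m)$ and $(\hat u,m)$ in one fixed bounded box, because $m$ is an average of values of $Q$ at bounded arguments.

On that box $F$ has a Lipschitz constant $C'$ for the maximum norm. The right side of (B.3) is thus at most $C'|\mathcal Z|D_n$ in absolute value. Consequently,
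$$
\Delta_n\le\kappa\sup_{s\in\mathcal S_n}|\hat m-m|\le4\kappa C'c^{-2}D_n=O_p(\varepsilon_n).\qquad\square
$$

### B.2. Proof of Theorem 1

At each node, the *actions* are the eligible splits together with a symbol $\varnothing$ for stopping. Set
$$
\mathcal G(\varnothing)=\hat{\mathcal G}(\varnothing)=\lambda_n.
$$
The algorithm takes an action maximizing $\hat{\mathcal G}$, and prefers $\varnothing$ in a tie. Every action has estimation error at most $\Delta_n$, so for any two actions,
$$
\hat{\mathcal G}(a)\le\hat{\mathcal G}(a')\quad\Longrightarrow\quad\mathcal G(a)-\mathcal G(a')\le2\Delta_n. \tag{B.4}
$$
Taking $(a,a')=(s^*,\hat s)$ and applying Proposition 1 proves (b).

Say that $a$ *beats* $a'$ if $\mathcal G(a)-\mathcal G(a')\ge\lambda_n$. Proposition 1 and Condition 1 give $\mathbb P(2\Delta_n<\lambda_n)\to1$. On this event, (B.4) shows that **the algorithm never takes a beaten action, at any node**.

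If the maximal population gain over splits is zero, $\varnothing$ beats every split. If it is at least $\gamma$, the best split beats $\varnothing$ once $\lambda_n\le\gamma/2$. This proves (a).

For (c), take $n$ so large that $\lambda_n\le\min(\gamma/2,\delta)$. At an internal node of $\psi^*$, the best split beats every other action. At a leaf of $\psi^*$, either there is no eligible split or $\varnothing$ beats them all. The two trees start at the same root and take the same action at every node of $\psi^*$, so they coincide.

For (d), let $s_n$ be an eligible split nearest to $s^\circ$. By (B.4) and continuity at $s^\circ$,
$$
\mathcal G(\hat s)\ge\mathcal G(s_n)-2\Delta_n=\mathcal G(s^\circ)-o_p(1).
$$
For any fixed neighborhood of $s^\circ$, this exceeds the supremum of $\mathcal G$ outside it with probability tending to one. Hence $\hat s\to s^\circ$ in probability. $\square$

### B.3. Proof of Theorem 2

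Work on the event $2\Delta_n<\lambda_n$, with $n$ so large that $\lambda_n\le\delta_{\mathcal M}$. Suppose some branch contains a split outside $\mathcal M^*$, and take the first such split on it. If the maximal population gain at that node is zero, $\varnothing$ beats this split. Otherwise Condition A5 supplies a split that beats it. Both cases contradict Section B.2, so $\mathcal M(\hat\psi)\subseteq\mathcal M^*$. Under the additional hypotheses, Theorem 1(c) gives the reverse inclusion. $\square$

## C. Further Comparison with the Existing Proof

Numbers in the left column refer to Bargagli-Stoffi et al. (2026).

| Original argument | Present argument |
|---|---|
| Lemma 2 follows the density error through a product, a normalizing constant, and a quotient (Section E.3). | Removed. The estimated and true weights are never compared. |
| Proposition 3 treats squared differences, AUC, and child proportions in turn (Section E.4). | Identity (B.3) covers all objectives and both weightings. |
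| Lemma 3 analyzes an oracle smoother, then expands the difference between estimated and oracle pseudo-outcomes (Section E.2). | The bias bound (B.1) is retained. Identity (B.2) needs neither the second smoother nor the expansion. |
| Theorems 1 and 2 use separate comparisons for stopping, splitting, regret, margin, and relevance, with three error tolerances and union bounds over nodes (Sections E.5 and E.8). | All follow from (B.4), with the single tolerance $\lambda_n/2$. |
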